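\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\dodosp}{\textup{\textsc{DODOSP}}}

\title{The Days On Days Off Scheduling Problem\\ with Fixed Local Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Days On Days Off Scheduling Problem asks whether $N$ identical workers can meet daily requests over $D$ days. Four local bounds limit the lengths of work periods and off periods, and two global bounds limit each worker's total numbers of work days and days off. Nie{\ss}en and Paschmanns proved that the problem is NP-complete. Their reductions need a minimum period length that grows with the instance, whereas in applications the local bounds are small constants.

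We determine for every fixed choice of the local bounds whether the problem is strongly NP-complete, assuming $\mathrm{P}\neq\mathrm{NP}$. Up to exchanging work days and days off, there are four tractable cases. The problem is in P if both minimum lengths are one, as was known, if work periods have a prescribed length, or if the only rules are at least two consecutive work days and at most two consecutive days off. If the only rule is at least two consecutive work days, it can be decided in time polynomial in $N$ and $D$; whether this case is in P for binary $N$ remains open. Every other choice is strongly NP-complete, even with exact requests and a single global bound.
\end{abstract}

{\small\textbf{\textit{Keywords---}} personnel scheduling, complexity dichotomy, days-off scheduling}

\section{Introduction}

A personnel schedule has to provide enough staff on each day while observing the rules that govern each employee's work. Some rules are local, such as a minimum length for a break. Others, such as a maximum workload, concern the whole planning horizon. An organization usually settles its local rules once and then solves many instances under them, so it is natural to study the complexity of scheduling with these rules held fixed.

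Complexity results for several rostering models are given by Brucker et al.\ (2011) and Smet et al.\ (2016). Fixed rules on consecutive days have been studied in discrete tomography, where a binary matrix is to be reconstructed from its row and column sums (Picouleau et al., 2005; Brunetti et al., 2007). For a family of such timetabling constraints, Brlek et al.\ (2016) give greedy algorithms in some cases and prove NP-completeness in all but one of the others. In that setting every row has its own prescribed sum. Hardness there does not by itself imply hardness for identical workers.

This paper concerns the \textsc{Days On Days Off Scheduling Problem} (\dodosp) of Brunner et al.\ (2013), in which all workers are identical. Work periods must last between $l_w$ and $u_w$ days, and off periods between $l_o$ and $u_o$ days. Each worker has at most $U_w$ work days and at most $U_o$ days off. The closest earlier work is that of Nie{\ss}en and Paschmanns (2024). They show that the problem is NP-complete as soon as one global bound and one of $l_w,l_o$ are part of the input, and they solve it in polynomial time if $l_w=l_o=1$ or if there are no global bounds. In their reductions the minimum period length is proportional to the target sum of a \textsc{3-Partition} instance. Hence they do not establish hardness for any particular rule, for instance three to five days on followed by two to four days off.

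We strengthen their classification from the question of which bounds are present to the question of which values they take. If $l_w<u_w$, $l_o<u_o$ and $\max\{l_w,l_o\}\geq2$, then the problem with these fixed values is strongly NP-complete, with two exceptions up to symmetry: $(l_w,u_w,l_o,u_o)=(2,\infty,1,2)$ and $(2,\infty,1,\infty)$. We give a polynomial algorithm for the first exception and a pseudopolynomial one for the second. The cases $l_w=u_w$ and $l_o=u_o$ are polynomial by a short extension of their method. For every hard rule, the hardness also holds in the original model of Brunner et al., which has only minimum requests and the global bound $U_w$.

Section~\ref{sec:intro} fixes the notation, states the classification and sketches the arguments. Section~\ref{sec:hard} contains the hardness proof. The tractable cases follow in Sections~\ref{sec:fixed} to~\ref{sec:isolated}, and Section~\ref{sec:summary} closes with open questions.

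\section{Problem introduction}\label{sec:intro}

We first describe the problem in terms of binary words and state the main theorem. We then explain what separates the hard rules from the tractable ones.

\subsection{Formal definition}

\begin{definition}
A \emph{rule} is a tuple $\beta=(l_w,u_w,l_o,u_o)$ with positive integers $l_w,l_o$ and with $u_w\geq l_w$ and $u_o\geq l_o$ integers or $\infty$. A \emph{plan} is a word $x\in\{0,1\}^D$, where $x_d=1$ means work on day $d$. Its maximal runs of ones and of zeros are its \emph{work periods} and \emph{off periods}. The plan is \emph{admissible} if all work periods have length in $[l_w,u_w]$ and all off periods have length in $[l_o,u_o]$.
\end{definition}

As in Nie{\ss}en and Paschmanns (2024), the bounds also apply to the first and the last period. The \emph{load} $w(x)$ of a word is its number of ones, and $W_x(d)=x_1+\dots+x_d$ is its load up to day $d$. A \emph{schedule} is a list of $N$ plans, one per worker, and is admissible if all its plans are. Its \emph{coverage} is the sum of the plans as vectors.

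\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
$\dodosp(\beta)$\\[4pt]
\textbf{Input:} Positive integers $D$ and $N$, integers $0\leq U_w,U_o\leq D$, and integer requests $0\leq r_l^d\leq r_u^d\leq N$ for $d=1,\dots,D$.\\[4pt]
\textbf{Question:} Is there an admissible schedule whose coverage on each day $d$ lies in $[r_l^d,r_u^d]$ and whose loads all lie in $[D-U_o,U_w]$?
\end{minipage}}
\end{center}

Such a schedule is \emph{feasible}. The requests are \emph{exact} if $r_l^d=r_u^d$ for all $d$, and a global bound is \emph{trivial} if it equals $D$. Numbers are encoded in binary, so polynomial time means polynomial in $D$ and $\log N$. The problem is in NP (Nie{\ss}en \& Paschmanns, 2024, Proposition~6).

Exchanging zeros and ones turns $\beta$ into its \emph{mirror} $(l_o,u_o,l_w,u_w)$. It exchanges $U_w$ and $U_o$ and replaces the request intervals by $[N-r_u^d,N-r_l^d]$. A rule and its mirror thus have the same complexity.

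\begin{theorem}\label{thm:main}
Let $\beta$ be a fixed rule.
\begin{enumerate}
\item[(a)] If $l_w=l_o=1$, or $l_w=u_w$, or $l_o=u_o$, or $\beta$ is $(2,\infty,1,2)$ or its mirror, then $\dodosp(\beta)$ is in \textup{P}.
\item[(b)] If $\beta$ is $(2,\infty,1,\infty)$ or its mirror, then $\dodosp(\beta)$ can be decided in time polynomial in $N$ and $D$.
\item[(c)] For every other rule, $\dodosp(\beta)$ is strongly \textup{NP}-complete. This holds even if the requests are exact with values in $\{0,1,N-1,N\}$ and a prescribed one of $U_w,U_o$ is trivial.
\end{enumerate}
\end{theorem}

We call the rules in (c) \emph{hard}. Table~\ref{tab} shows where each case is proved.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
rule (or its mirror) & complexity & proof\\\hline
$l_w=l_o=1$ & P & Nie{\ss}en and Paschmanns (2024, Thm.~9)\\
$l_w=u_w$ & P & Theorem~\ref{thm:fixed}\\
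$(2,\infty,1,2)$ & P & Theorem~\ref{thm:short}\\
$(2,\infty,1,\infty)$ & pseudopolynomial & Theorem~\ref{thm:isolated}\\
all others & strongly NP-compl. & Section~\ref{sec:hard}
\end{tabular}
\caption{Complexity of the \dodosp{} for fixed local bounds.}\label{tab}
\end{table}

\subsection{Overview of main arguments}

Like Nie{\ss}en and Paschmanns, we treat workers as bins and encode item sizes in unary in the requests. They keep an item in one piece by means of a long minimum period. With constant bounds an item has to extend over many periods, and we must prevent it from being handed from one worker to another along the way. For this we let $N-1$ workers follow a periodic plan and one worker follow a shifted plan, whose load differs by one day per repetition. For every hard rule the two plans can be chosen so that a worker who deviates once must keep deviating. The starting point is a two-worker example of Nie{\ss}en and Paschmanns (2024, Figure~4a), which they use to show that loads can be forced apart.

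In the tractable cases the load can be redistributed. If work periods have a prescribed length, it suffices to distribute the periods evenly. The rule $(2,\infty,1,2)$ essentially says that no two days off are at distance two, and this leads to an integer program that is almost totally unimodular. Under $(2,\infty,1,\infty)$ an even distribution may not exist: the requests $1,1,0,1,1,1,0,1,1,1$ cannot be divided equally between two workers. We show instead that every feasible instance has a feasible schedule in which the workers' loads stay within a constant of each other at all times. Dynamic programming finds such a schedule.

\section{NP-completeness}\label{sec:hard}

This section proves Theorem~\ref{thm:main}(c). We begin with the gadget that ties a long stretch of requests to one worker.

A \emph{block word} is a concatenation of words $1^a0^b$ with $l_w\leq a\leq u_w$ and $l_o\leq b\leq u_o$. Any concatenation of block words is admissible. Let $P$ and $Q$ be block words of the same length $\lambda$, let $1\leq s\leq\lambda$, and let $\tilde Q$ arise from $Q$ by moving its last $s$ letters to the front. We write $P^k$ for $k$ repetitions of $P$.

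Suppose that a schedule has coverage $(N-1)P^k+\tilde Q^k$ on some interval of $k\lambda$ days. On a day where $P^k$ and $\tilde Q^k$ agree, every worker follows $P^k$. On any other day of the interval exactly one worker differs from $P^k$. We call such a day a \emph{deviation day} and this worker its \emph{owner}.

\begin{definition}
The triple $(P,Q,s)$ is a \emph{lock} if $w(Q)-w(P)\in\{-1,1\}$ and, for all $N$ and $k$ and every admissible schedule with such an interval, all deviation days of the interval have the same owner.
\end{definition}

\begin{lemma}\label{lem:lock}
Every hard rule with $l_w\geq2$ has a lock.
\end{lemma}
\begin{proof}
A hard rule satisfies $l_w<u_w$ and $l_o<u_o$. If $l_w\geq2$ and none of the three cases below applies, then $l_o=1$, $l_w=2$, $u_w=\infty$ and $u_o\in\{2,\infty\}$, so the rule is not hard. In each case the given words are block words whose loads differ by one. We number the days of an arbitrary repetition by $1,\dots,\lambda$. It suffices to show that its deviation days have a common owner, and that this worker owns some day of the next repetition if there is one. Write $\ell=l_w$.

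\medskip\noindent\emph{Case 1: $l_o\geq2$, or $l_o=1$ and $3\leq u_o<\infty$.}
Put $b=l_o+1$ if $l_o\geq2$, and $b=u_o$ otherwise. Then $b\geq3$. Take
\[
P=1^\ell0^b,\qquad Q=1^{\ell+1}0^{b-1},\qquad s=1,\qquad \tilde Q=0\,1^{\ell+1}0^{b-2}.
\]
The deviation days are $1$, $\ell+1$ and $\ell+2$. The owner of day $1$ starts a work period on day $2$ and so still works on day $\ell+1$. The owner of day $\ell+2$ is off on day $\ell+3$ and, as $l_w\geq2$, also works on day $\ell+1$. Hence one worker $j$ owns all three days.

If $l_o\geq2$, the off period of $j$ that starts on day $\ell+3$ includes day $\ell+2+l_o=\lambda+1$. Otherwise all workers except $j$ are off on the $u_o$ days $\ell+1,\dots,\lambda$ and must work on day $\lambda+1$. In both situations $j$ owns day $\lambda+1$.

\medskip\noindent\emph{Case 2: $l_o=1$ and $l_w\geq3$.} Take
\[
P=1^\ell00,\qquad Q=1^{\ell+1}0,\qquad s=2,\qquad \tilde Q=10\,1^\ell.
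\]
The deviation days are $2$, $\ell+1$ and $\ell+2=\lambda$. The owner of day $2$ starts a work period on day $3$ and therefore owns days $\ell+1$ and $\ell+2$. The owner of day $\lambda+2$ ends a work period on day $\lambda+1$. This period includes day $\lambda$, so the owner is again the same.

\medskip\noindent\emph{Case 3: $l_o=1$, $l_w=2$ and $u:=u_w<\infty$.} Here $u\geq3$. Take
\[
P=1^u0\,1^u0,\qquad Q=1^u0\,1^{u-1}00,\qquad s=u,\qquad \tilde Q=1^{u-2}00\,1^u01.
\]
The deviation days are $u-1$, $u$, $u+1$, $2u+1$ and $2u+2=\lambda$. Everyone works on all other days. The owner $j$ of day $u+1$ works on the $u$ days $u+1,\dots,2u$. Thus $j$ is off on days $u$ and $2u+1$ and owns both. Another worker who owned day $u-1$ would have the isolated work day $u$. Another worker who owned day $2u+2$ would work on the $u+1$ days $u+2,\dots,2u+2$. So $j$ owns all five days. Finally, $j$ works on days $\lambda,\dots,\lambda+u-2$ and must therefore be off on day $\lambda+u-1$ or $\lambda+u$. Hence $j$ owns one of these two days.
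\end{proof}

We reduce from the following problem.

\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
\textsc{Exact Bin Packing}\\[4pt]
\textbf{Input:} Positive integers $a_1,\dots,a_n$, $N$ and $B$ in unary, with $A:=\sum_i a_i=NB$.\\[4pt]
\textbf{Question:} Can the items be divided among $N$ bins with sum $B$ each?
\end{minipage}}
\end{center}

It is NP-hard because it contains \textsc{3-Partition} (Garey \& Johnson, 1979).

\begin{lemma}\label{lem:reduction}
For every hard rule there is an integer $c\geq2$ with the following property. Given an instance of \textsc{Exact Bin Packing} and an integer $K\geq2$, one can compute in time polynomial in $KA$ a vector $r\in\{0,1,N-1,N\}^D$ with $D\leq cKA$ and an integer $U$ with $\sum_d r^d=NU$ such that:
\begin{enumerate}
\item[(i)] If a packing exists, some admissible schedule with coverage $r$ has all loads equal to $U$.
\item[(ii)] If no packing exists, every admissible schedule with coverage $r$ has a load of at least $U+K-cn$ and a load of at most $U-K+cn$.
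\end{enumerate}
\end{lemma}
\begin{proof}
The statement is preserved by mirroring, so assume $l_w\geq2$. Let $(P,Q,s)$ be a lock and $\varepsilon=w(Q)-w(P)$. The block words
\[
F=(1^{l_w}0^{l_o})^s\qquad\text{and}\qquad G=(1^{l_w}0^{l_o+1})^s
\]
have the same load, and $G$ is $s$ letters longer than $F$. Let $c-1$ be the total length of $F$, $G$ and $P$. For item $i$ define two block words of equal length,
\[
O_i=F\,P^{Ka_i}\,G\qquad\text{and}\qquad X_i=G\,Q^{Ka_i}\,F.
\]
Their loads satisfy $w(X_i)-w(O_i)=\varepsilon Ka_i$. With $O=O_1\cdots O_n$ and $X=X_1\cdots X_n$, set
\[
r=(N-1)O+X\qquad\text{and}\qquad U=w(O)+\varepsilon KB.
\]
Then $D\leq cKA$ and $\sum_dr^d=Nw(O)+\varepsilon KA=NU$.

Given a packing, let worker $j$ follow $X_i$ if item $i$ lies in bin $j$, and $O_i$ otherwise. All plans are block words of load $U$, and the coverage is $r$. This proves (i).

For (ii), take any admissible schedule with coverage $r$. The \emph{core} of item $i$ is the interval occupied by the last $Ka_i-1$ copies of $P$ in $O_i$. The copies of $Q$ in $X_i$ start $s\leq\lambda$ days later than the copies of $P$, so $X_i$ reads $\tilde Q^{Ka_i-1}$ on the core. By the lock property one worker, the owner of the core, follows $X$ there, and all others follow $O$.

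Let $A_j$ be the total size of the items whose cores worker $j$ owns. Owning the core of item $i$ changes a worker's load by $\varepsilon(Ka_i-1)$ relative to $O$, and only $(c-1)n$ days lie outside the cores. The plan $x^j$ of worker $j$ therefore satisfies
\[
\bigl|\,w(x^j)-U-\varepsilon K(A_j-B)\,\bigr|\leq cn.
\]
The integers $A_j$ sum to $NB$. If no packing exists, one of them is at least $B+1$ and another is at most $B-1$. This gives (ii) for either sign of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Apply Lemma~\ref{lem:reduction} with $K=cn+1$ and use $r$ as exact requests. Set either $(U_w,U_o)=(U,D)$ or $(U_w,U_o)=(D,D-U)$. With each choice the instance is feasible if and only if a packing exists. Its size and all its numbers are polynomial in $A$.
\end{proof}

The same construction yields three further forms of hardness.

\begin{corollary}\label{cor:more}
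The following hold for every hard rule $\beta$.
\begin{enumerate}
\item[(i)] $\dodosp(\beta)$ is strongly \textup{NP}-complete even if $U_o=D$ and $r_u^d=N$ for all $d$.
\item[(ii)] For fixed $0<\delta<1$, exact requests and $U_o=D$, it is \textup{NP}-hard to distinguish feasible instances from those that stay infeasible when loads up to $U_w+D^{1-\delta}$ are allowed.
\item[(iii)] $\dodosp(\beta)$ is \textup{W[1]}-hard when parameterized by $N$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $K=cn+1$, $r_l=r$ and $U_w=U$. Since $\sum_dr^d=NU$, every feasible schedule has coverage exactly $r$.

For (ii), take $K=(2cA)^{\lceil1/\delta\rceil}$ and $U_w=U$. Then
\[
K-cn\geq K/2\geq cAK^{1-\delta}>D^{1-\delta}.
\]

For (iii), bin packing with unary sizes is W[1]-hard in the number of bins (Jansen et al., 2013). Adding items of size one reduces it to \textsc{Exact Bin Packing}, and our reduction keeps $N$ unchanged.
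\end{proof}

\section{Periods of prescribed length}\label{sec:fixed}

The first tractable case needs only a small addition to known results.

\begin{theorem}\label{thm:fixed}
If $l_w=u_w$ or $l_o=u_o$, then $\dodosp(\beta)$ can be decided with $\mathcal O(D^2)$ arithmetic operations.
\end{theorem}

We use the period counters of Nie{\ss}en and Paschmanns (2024, Section~5). For local bounds of at most $D$ and given requests, they set up $\mathcal O(D)$ inequalities in variables $S^d,T^d$ for $1\leq d\leq D$, normalized by $T^1=0$. Each inequality bounds a difference of two variables by an integer. They prove the following two facts.
\begin{itemize}
\item Every admissible schedule that meets the requests gives an integral solution in which $S^D$ is its total number of work periods.
\item Every integral solution gives an admissible schedule that meets the requests and has $S^D$ work periods, assigned to the workers in cyclic order.
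\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
By mirroring, assume $l_w=u_w=\ell$. If $l_w>D$ or $l_o>D$, at most one plan is admissible and the problem is trivial. Otherwise replace $u_o$ by $\min\{u_o,D\}$ and add the inequalities
\[
N\left\lceil\frac{D-U_o}{\ell}\right\rceil\;\leq\; S^D-T^1\;\leq\; N\left\lfloor\frac{U_w}{\ell}\right\rfloor.
\]
They are necessary because a worker with $m$ work periods has load $m\ell$. They are sufficient because the cyclic assignment gives each worker $\lfloor S^D/N\rfloor$ or $\lceil S^D/N\rceil$ periods. The enlarged system still consists of $\mathcal O(D)$ difference constraints, so the Bellman--Ford algorithm decides its integral solvability in $\mathcal O(D^2)$ steps.
\end{proof}

\section{Short off periods}\label{sec:short}

Throughout this section $\beta=(2,\infty,1,2)$. Rules of this form also occur in the tomography problems of Brunetti et al.\ (2007), where all row and column sums are given. Here they are only confined to intervals, and $N$ is given in binary.

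\begin{theorem}\label{thm:short}
$\dodosp(2,\infty,1,2)$ can be decided in time polynomial in $D$ and $\log N$.
\end{theorem}

The case $D=1$ is trivial, so let $D\geq2$. A plan $x$ is admissible if and only if it contains neither $000$ nor $010$, does not begin with $10$ and does not end with $01$. In terms of $z_d=1-x_d$ this reads
\begin{equation}\label{eq:single}
z_d+z_{d+2}\leq1\quad(1\leq d\leq D-2),\qquad z_2\leq z_1,\qquad z_{D-1}\leq z_D.
\end{equation}
To deal with the last two conditions, let $E=\{1,2,D-1,D\}$. A \emph{type} is a map $\tau\colon E\to\{0,1\}$ with $\tau(2)\leq\tau(1)$ and $\tau(D-1)\leq\tau(D)$. There are at most nine types. The type of an admissible plan is the restriction of $z$ to $E$. Let the variable $n_\tau$ count the workers of type $\tau$, and let $z_d^\tau$ count those among them who are off on day $d$.

\begin{lemma}\label{lem:ip}
An instance is feasible if and only if the following system has an integral solution:
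\begin{align}
&\textstyle\sum_\tau n_\tau=N,\qquad 0\leq z^\tau_d\leq n_\tau &&\text{for all $\tau$ and $d$},\label{eq:box}\\
&z_d^\tau=\tau(d)\,n_\tau &&\text{for all $\tau$ and $d\in E$},\label{eq:type}\\
&z_d^\tau+z_{d+2}^\tau\leq n_\tau &&\text{for all $\tau$ and $d\leq D-2$},\label{eq:dist}\\
&N-r_u^d\leq\textstyle\sum_\tau z_d^\tau\leq N-r_l^d &&\text{for all $d$},\label{eq:req}\\
&(D-U_w)\,n_\tau\leq\textstyle\sum_dz_d^\tau\leq U_o\,n_\tau &&\text{for all $\tau$}.\label{eq:load}
\end{align}
\end{lemma}
\begin{proof}
Necessity follows by summing over the workers of each type. Conversely, take an integral solution and a type with $n_\tau>0$. List the odd days in increasing order and then the even days in increasing order, writing day $d$ exactly $z_d^\tau$ times. Deal the entries cyclically to $n_\tau$ workers as their days off.

Any $n_\tau$ consecutive entries go to different workers. By \eqref{eq:box} and \eqref{eq:dist}, nobody receives a day twice or receives both $d$ and $d+2$. By \eqref{eq:type}, every resulting vector $z$ agrees with $\tau$ on $E$. Hence \eqref{eq:single} holds. Each worker's number of days off is the average $\sum_dz_d^\tau/n_\tau$ rounded up or down, so it lies in $[D-U_w,U_o]$ by \eqref{eq:load}. Taking all types together, \eqref{eq:req} gives the requests.
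\end{proof}

Write the system as a list of inequalities in $\nu\leq9(D+1)$ variables. Its main part describes a multicoloring of the edges of two paths, and the total unimodularity of such systems goes back to Marcotte and Seymour (1990). We include a proof for our case.

\begin{lemma}\label{lem:det}
Every subdeterminant of the constraint matrix has absolute value at most $(\nu D)^{27}$.
\end{lemma}
\begin{proof}
Delete the at most nine columns $n_\tau$ and the at most eighteen rows \eqref{eq:load}. We show that the rest is totally unimodular. By the criterion of Ghouila-Houri (see Schrijver, 1986, Theorem~19.3), a matrix is totally unimodular if and only if every set $J$ of its columns can be signed so that every row sums to $0$ or $\pm1$ over $J$.

Split $J$ into maximal sequences $z_d^\tau,z_{d+2}^\tau,z_{d+4}^\tau,\dots$. Each is an interval within the odd or within the even days. Incidence matrices of points and intervals are totally unimodular. So by the same criterion we can sign the sequences such that the signs of those containing any given day sum to $0$ or $\pm1$. Give the column $z_d^\tau$ the sign of its sequence times $(-1)^{\lfloor d/2\rfloor}$. The rows \eqref{eq:req} then sum to $0$ or $\pm1$. If both columns of a row \eqref{eq:dist} are in $J$, they have opposite signs. Every other row has at most one nonzero entry, which is $\pm1$.

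Now expand any square submatrix of the full matrix along the at most $27$ deleted rows and columns that it meets. Each expansion produces at most $\nu$ terms with coefficients of absolute value at most $D$, and the remaining minors are $0$ or $\pm1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:short}]
We use the proximity theorem of Cook et al.\ (1986). Suppose a system of linear inequalities in $\nu$ variables has an integral matrix with all subdeterminants at most $\Delta$ in absolute value, and has an integral solution. Then every real solution is within $\nu\Delta$ of an integral solution in the maximum norm.

Compute a real solution of \eqref{eq:box}--\eqref{eq:load} by linear programming, and reject if there is none. By Lemma~\ref{lem:det} we may restrict every variable to an interval around this solution whose length is polynomial in $D$. Enumerate the polynomially many choices of the $n_\tau$ with sum $N$. For each choice, process the days in order and record all attainable values of
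\[
\Bigl(z_{d-1}^\tau,\;z_d^\tau,\;\textstyle\sum_{e\leq d}z_e^\tau\Bigr)_\tau.
\]
This vector has at most $27$ entries, each with polynomially many possible values. It suffices for checking \eqref{eq:box}--\eqref{eq:req} on the next day and \eqref{eq:load} at the end. Lemma~\ref{lem:ip} completes the proof.
\end{proof}

\section{No isolated work days}\label{sec:isolated}

It remains to treat $\beta=(2,\infty,1,\infty)$.

\begin{theorem}\label{thm:isolated}
$\dodosp(2,\infty,1,\infty)$ can be decided in time polynomial in $N$ and $D$.
\end{theorem}

We put $x_d=0$ for days outside the horizon. A plan is then admissible exactly if no three consecutive days read $010$. We first balance two workers and then extend the result to the whole workforce.

\subsection{Two workers}

\begin{lemma}\label{lem:pair}
For any admissible plans $x,y$ there are admissible plans $x',y'$ with $x'+y'=x+y$ such that $w(x')$ and $w(y')$ lie between $w(x)$ and $w(y)$, and
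\[
|W_{x'}(d)-W_{y'}(d)|\leq300\qquad\text{for all $d$.}
\]
\end{lemma}
\begin{proof}
Call $b\in\{1,\dots,D-1\}$ a \emph{cut} if exchanging the parts of $x$ and $y$ after day $b$ gives two admissible plans. Only the triples of days starting at $b-1$ and at $b$ need to be checked.

\begin{claim}
Let $2\leq d<e\leq D-1$. If $x-y$ has the same nonzero value on days $d$ and $e$ and vanishes between them, then $[d-1,e]$ contains a cut.
\end{claim}
\begin{proof}[Proof of Claim]
Assume $x_d=x_e=1$ and $y_d=y_e=0$. If $e\geq d+2$, take $b=d$. Every triple in the new plans already occurs in $x$ or $y$, except that for $e=d+2$ we obtain $1x_{d+1}0$ and $0x_{d+1}1$. Neither of these is $010$.

Now let $e=d+1$. We display days $b-1,\dots,b+2$ of the new plans, with $*$ for an arbitrary letter. If $x_{d-1}=0$, then $b=d-1$ gives ${*}000$ and ${*}{*}11$. If $x_{e+1}=0$, then $b=e$ gives $11{*}{*}$ and $000{*}$. Otherwise $b=d$ gives $110{*}$ and ${*}011$. None of these contains $010$.
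\end{proof}

Choose an inclusion-wise maximal set of cuts with pairwise distance at least two. These cuts divide the horizon into \emph{segments}. A triple of consecutive days is split by at most one chosen cut. Hence exchanging $x$ and $y$ on any collection of segments keeps both plans admissible.

Consider a segment $b+1,\dots,b'$. By maximality there is no cut in $[b+2,b'-2]$. By the claim, the nonzero entries of $x-y$ on days $b+3,\dots,b'-2$ alternate in sign. The segment has at most four other days. So the sum of $x-y$ over any initial part of the segment has absolute value at most $5$. We call the sum over the whole segment its \emph{surplus}. Exchanging the plans on a segment negates its surplus.

For a choice of exchanges and $g\in\{1,\dots,5\}$, let $m_g$ be the number of segments with surplus $g$ minus the number with surplus $-g$. The resulting difference of loads is $\sum_g g\,m_g$. Choose the exchanges to minimize $|\sum_g g\,m_g|$ and, subject to this, $\sum_g|m_g|$. The first minimum is at most $|w(x)-w(y)|$, so the new loads lie between the old ones. It is also at most $5$, as one sees by choosing the signs greedily.

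We cannot have both $m_g\geq10$ and $m_h\leq-10$. Otherwise, exchanging on $h$ segments of surplus $g$ and on $g$ segments of surplus $-h$ would preserve the loads and decrease $|m_g|+|m_h|$. After possibly renaming the two plans, we thus have $m_g\leq9$ for all $g$. The positive terms of $\sum_g g\,m_g$ add up to at most $135$, and hence $\sum_g g|m_g|\leq275$.

Finally, for each $g$ rearrange the signs of the segments with surplus $\pm g$ without changing $m_g$. From left to right, use pairs $+,-$ first and then $|m_g|$ equal signs. The loads stay the same, and on every day
\[
|W_{x'}(d)-W_{y'}(d)|\leq\sum_{g=1}^5g\,(|m_g|+1)+5\leq295.\qedhere
\]
\end{proof}

We refer to this replacement as \emph{averaging} two workers. It preserves the feasibility of a schedule. Afterwards both workers' loads up to any day $d$ are within $150$ of $(W_x(d)+W_y(d))/2$.

\subsection{Many workers}

The \emph{spread} of a schedule is the maximum of $W_x(d)-W_y(d)$ over all days $d$ and all plans $x,y$ in it. Repeated averaging accumulates an error that grows with the number of workers involved. To obtain a bound independent of $N$, we first divide the workforce into small groups with nearly equal mean loads. This uses the following standard property of flows (cf.\ Baum \& Trotter, 1978).

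\begin{lemma}\label{lem:flow}
Let $h,k$ be positive integers. A nonnegative integral flow $f$ of value $hk$ is a sum of $h$ integral flows of value $k$, each lying between $\lfloor f/h\rfloor$ and $\lceil f/h\rceil$ on every arc.
\end{lemma}
\begin{proof}
The flow $f/h$ has value $k$ and respects these integral bounds. Hence some integral flow $f_1$ of value $k$ respects them. If $h\geq2$, then $(f-f_1)/(h-1)$ lies between the same bounds, and induction applies.
\end{proof}

\begin{proposition}\label{prop:spread}
Every feasible instance of $\dodosp(2,\infty,1,\infty)$ has a feasible schedule with spread less than $M_0=25000$.
\end{proposition}
\begin{proof}
Take a feasible schedule of minimum spread $M$ and assume $M\geq1$. For each day $d$ fix an interval $I_d$ of length $M$ that contains all workers' loads up to that day. Let $k=2^p$ be the largest power of two with $k\leq\min\{N,16M(M+1)\}$, and let $h=\lfloor N/k\rfloor$. If $h\geq2$, then $2k\leq N$ and therefore $k>8M(M+1)$. We modify the schedule in three steps, each of which keeps it feasible.

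\medskip\noindent\emph{Step 1: forming groups.}
Select any $hk$ workers. Represent each of their plans $x$ by the path through the vertices $(d,x_{d-1},x_d,W_x(d))$ for $d=0,\dots,D$, followed by a common sink. The union of these paths is an acyclic network, and the paths add up to an integral flow $f$ of value $hk$. Every path from the source to the sink describes an admissible plan with load in $[D-U_o,U_w]$, because each triple of days and the final load are determined by a single arc. The coverage is determined by the flow.

Decompose $f$ by Lemma~\ref{lem:flow}, split each of the $h$ flows into $k$ paths, and replace the selected plans by these paths. This gives $h$ groups of $k$ workers whose loads up to day $d$ still lie in $I_d$.

Each layer of the network has at most $4(M+1)$ vertices, so at most $8(M+1)$ arcs enter layer $d$. The flows of two groups have the same value and differ by at most one on every arc. Measuring loads from the left end of $I_d$, we see that the total loads of two groups up to day $d$ differ by at most $8M(M+1)<k$. Let $\mu(d)\in I_d$ be the mean load of the first group up to day $d$. Then the mean of every group is within $1$ of $\mu(d)$. This also holds if $h=1$.

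\medskip\noindent\emph{Step 2: averaging within groups.}
We use the dimension exchange scheme from load balancing (Cybenko, 1989). Index each group by $\{0,1\}^p$. In round $i=1,\dots,p$, average every two workers whose indices differ exactly in position $i$. By induction, after round $i$ a worker's load up to day $d$ is within $150i$ of the mean, taken before this step, over the $2^i$ workers who share that worker's last $p-i$ positions. In the end every selected worker is within $150p+1$ of $\mu(d)$.

\medskip\noindent\emph{Step 3: the remaining workers.}
Fewer than $k$ workers were not selected. Average each of them with a different member of the first group.

\medskip
Now all loads up to day $d$ are within $150(p+1)+1$ of the interval $\{(\mu(d)+v)/2:v\in I_d\}$, which has length $M/2$ and contains $\mu(d)$. Minimality of $M$ gives $M\leq M/2+300(p+1)+2$, and so
\[
M\leq600(p+1)+4\leq600\log_2\bigl(32M(M+1)\bigr)+4.
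\]
This inequality fails for all $M\geq25000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:isolated}]
The \emph{configuration} of a schedule on day $d$ is the multiset of the $N$ triples $(x_{d-1},x_d,W_x(d))$. By Proposition~\ref{prop:spread} it suffices to consider configurations whose loads lie among $M_0$ consecutive integers. Each has at most $4M_0$ distinct triples, and there are at most $(D+1)(N+1)^{4M_0}$ such configurations per day.

Starting from $N$ copies of $(0,0,0)$, compute the reachable configurations of this kind day by day. A transition specifies for each distinct triple how many of its workers are on duty the next day, which leaves at most $(N+1)^{4M_0}$ choices. It is allowed if the request is met and all workers with $(x_{d-1},x_d)=(0,1)$ keep working. The instance is feasible if and only if some configuration reached on day $D$ has no triple beginning with $(0,1)$ and has all loads in $[D-U_o,U_w]$.
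\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
The exponents in Theorems~\ref{thm:short} and~\ref{thm:isolated} are large and have not been optimized. These two algorithms serve to locate the boundary of strong NP-hardness and are not meant for practical use.
\end{remark}

\section{Summary}\label{sec:summary}

Assuming $\mathrm P\neq\mathrm{NP}$, we have identified all fixed local bounds for which the \dodosp{} is strongly NP-complete. Long periods are not needed for hardness. It already occurs for two or three days on followed by one or two days off, and for the single requirement of at least three consecutive work days. Under every hard rule and with exact requests, even an excess load of $D^{1-\delta}$ days per worker does not remove the difficulty.

One case is not fully resolved. For $(2,\infty,1,\infty)$ and its mirror, our algorithm is polynomial in the size $ND$ of the schedule, and we do not know whether the problem is in P when $N$ is given in binary. It would also be interesting to classify the fixed rules when only maximum requests and the bound $U_w$ are present, since our locks rely on the coverage being forced exactly.

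\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=2pt}
\item Baum, S., \& Trotter, L.~E. (1978). Integer rounding and polyhedral decomposition for totally unimodular systems. In \emph{Optimization and Operations Research} (pp.~15--23). Springer.
\item Brlek, S., Brocchi, S., \& Frosini, A. (2016). Reconstructing binary matrices with timetabling constraints. \emph{Journal of Discrete Algorithms, 38--41}, 20--31.
\item Brucker, P., Qu, R., \& Burke, E. (2011). Personnel scheduling: Models and complexity. \emph{European Journal of Operational Research, 210}, 467--473.
\item Brunetti, S., Costa, M.-C., Frosini, A., Jarray, F., \& Picouleau, C. (2007). Reconstruction of binary matrices under adjacency constraints. In \emph{Advances in Discrete Tomography and Its Applications}. Birkh\"auser.
\item Brunner, J.~O., Bard, J.~F., \& K\"ohler, J.~M. (2013). Bounded flexibility in days-on and days-off scheduling. \emph{Naval Research Logistics, 60}, 678--701.
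\item Cook, W., Gerards, A.~M.~H., Schrijver, A., \& Tardos, \'E. (1986). Sensitivity theorems in integer linear programming. \emph{Mathematical Programming, 34}, 251--264.
\item Cybenko, G. (1989). Dynamic load balancing for distributed memory multiprocessors. \emph{Journal of Parallel and Distributed Computing, 7}, 279--301.
\item Garey, M.~R., \& Johnson, D.~S. (1979). \emph{Computers and Intractability}. Freeman.
\item Jansen, K., Kratsch, S., Marx, D., \& Schlotter, I. (2013). Bin packing with fixed number of bins revisited. \emph{Journal of Computer and System Sciences, 79}, 39--49.
\item Marcotte, O., \& Seymour, P.~D. (1990). Extending an edge-colouring. \emph{Journal of Graph Theory, 14}, 565--573.
\item Nie{\ss}en, F., \& Paschmanns, P. (2024). \emph{The Days On Days Off Scheduling Problem}. arXiv:2410.23056.
\item Picouleau, C., Brunetti, S., \& Frosini, A. (2005). Reconstructing a binary matrix under timetabling constraints. \emph{Electronic Notes in Discrete Mathematics, 20}, 99--112.
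\item Schrijver, A. (1986). \emph{Theory of Linear and Integer Programming}. Wiley.
\item Smet, P., Brucker, P., De Causmaecker, P., \& Vanden Berghe, G. (2016). Polynomially solvable personnel rostering problems. \emph{European Journal of Operational Research, 249}, 67--75.
\end{list}}

\end{document}
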